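\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\la}{\lambda}
\newcommand{\wh}{\widehat}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{A Direct Proof of the Block Full Rank\\ Linearization Theorem for Rational Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dopico, Marcaida, Quintana and Van Dooren proved that a block full rank pencil, bordered by a state matrix, linearizes an associated rational matrix in any set where the dual bases involved have full row rank and two minimality conditions hold. Their proof passes through minimal bases, Rosenbrock's theorem and a spectral characterization of linearizations. We prove the same theorem, with no additional hypotheses, straight from the definition of linearization. The minimality conditions allow us to choose right inverses of the two off-diagonal pencils that cancel the poles of the transfer function, and one block elimination then gives the required equivalence explicitly. Apart from linear algebra, the only tool is B\'ezout's identity for scalar polynomials. The version at infinity follows by reversal, under the corresponding rank conditions.
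\end{abstract}

\noindent\textbf{Keywords:} rational matrix, linearization, polynomial system matrix, block full rank linearization.

\noindent\textbf{AMS classification:} 15A22, 15A54, 65F15, 93B18, 93B20.

\section{Introduction}

The zeros and poles of a rational matrix $R(\la)$ are basic data in linear systems theory \cite{Kailath,Rosen}, and its zeros are also what one computes when a nonlinear eigenvalue problem is solved by rational approximation \cite{nlep,automatic}. A standard way to find them is to replace $R(\la)$ by a pencil carrying the same information, called a linearization, and to solve a generalized eigenvalue problem \cite{vd1981}.

Formal definitions of linearization for rational matrices were given in \cite{AlBe16,strong}. The pencils used in rational approximation often represent $R(\la)$ faithfully only in a target set, and for this reason a local definition was proposed in \cite{local}. It asks for two things in the target set: the pencil must be a minimal system matrix, and its transfer function must be equivalent to $\diag(R(\la),I)$. In \cite{BFR}, Dopico, Marcaida, Quintana and Van Dooren introduced the block full rank linearizations, which contain the block full rank pencils of \cite{local} and the strong block minimal bases linearizations of \cite{strong}. Their main result, \cite[Theorem 3.2]{BFR}, gives rank conditions under which these pencils satisfy the local definition.\footnote{Statement numbers in \cite{BFR}, and our description of its proof, refer to the arXiv version of November 2020.}

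The proof in \cite{BFR} is indirect. Four rational bases are replaced by minimal bases, using a factorization lemma from \cite{local}. These are embedded in unimodular matrices, using \cite[Theorem 2.10]{BKL}, and the pencil is reduced to a smaller system matrix. A local form of Rosenbrock's theorem then identifies the elementary divisors. Finally, the spectral characterization \cite[Theorem 4.4]{local} turns the equality of elementary divisors into the equivalence that the definition requires. The last two steps rest on the Smith--McMillan form. P\'erez and Quintana follow the same route for a related family \cite[Theorem 3.4]{PQ}. Direct eliminations are known when there are no poles to deal with, as for block minimal bases pencils \cite[Theorem 3.3]{BKL} and for system matrices with unimodular state matrix \cite[Proposition 3.1]{Rosview}.

The contribution of this paper is a direct elimination that works in the presence of poles and proves the whole of \cite[Theorem 3.2]{BFR}. It uses none of the results in the previous paragraph, and no canonical forms, minimal bases or elementary divisors. The pattern of the elimination is borrowed from \cite{BKL}. The obstacle to applying it to a transfer function is that the blocks to be cleared may have poles in the target set, and then the operations that clear them are not allowed. We show that the minimality conditions provide a change of basis for which these blocks have no poles there. A special case of this cancellation is built into the pencils of \cite[Theorem 5.11]{strong}. We are not aware of an earlier use of it for the general theorem.

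Section \ref{sec:prelim} contains the definitions and one classical lemma. Section \ref{sec:main} proves the theorem at finite points, deduces it at infinity, and explains the connection with \cite{strong}. Section \ref{sec:con} gives the conclusions.

\section{Preliminaries}\label{sec:prelim}

We use the terminology of \cite{local,BFR}. Throughout, $\F$ is an algebraically closed field and $\Omega$ is a nonempty subset of $\F$. A \emph{pencil} is a matrix over $\F[\la]$ of degree at most $1$, and a \emph{rational matrix} is a matrix over $\F(\la)$. We usually omit the argument $\la$. Blocks with no rows or no columns are allowed.

A rational matrix $G$ is \emph{defined in $\Omega$} if none of its entries has a pole in $\Omega$. Sums and products of such matrices are again defined in $\Omega$. If, in addition, $G(\la_0)$ has full row rank (respectively, is invertible) for every $\la_0\in\Omega$, we say that $G$ has \emph{full row rank in $\Omega$} (respectively, is \emph{invertible in $\Omega$}). By Cramer's rule, the inverse of a matrix invertible in $\Omega$ is invertible in $\Omega$. Two matrices $K\in\F(\la)^{\wh m\times(m+\wh m)}$ and $N\in\F(\la)^{m\times(m+\wh m)}$ are \emph{dual rational bases} if both have full row rank over $\F(\la)$ and $KN^T=0$.

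A \emph{polynomial system matrix} with \emph{state matrix} $A$ is a polynomial matrix
\[
P=\begin{bmatrix}A&B\\-C&D\end{bmatrix},\qquad A\in\F[\la]^{n\times n},\quad \det A\not\equiv0 .
\]
Its \emph{transfer function} is $D+CA^{-1}B$. It is \emph{minimal in $\Omega$} if $\begin{bmatrix}A&B\end{bmatrix}$ and $\begin{bmatrix}A^T&C^T\end{bmatrix}$ have full row rank in $\Omega$.

\begin{deff}[{\cite[Definition 4.1]{local}}]\label{def:lin}
Let $G\in\F(\la)^{p\times m}$ and $s\ge0$. Let $\cL$ be a pencil, partitioned as a polynomial system matrix, with transfer function $\wh G\in\F(\la)^{(p+s)\times(m+s)}$. We call $\cL$ a \emph{linearization of $G$ in $\Omega$} if
\begin{itemize}
\item[(a)] $\cL$ is minimal in $\Omega$, and
\item[(b)] $R_1\diag(G,I_s)R_2=\wh G$ for some rational matrices $R_1,R_2$ invertible in $\Omega$.
\end{itemize}
\end{deff}

The definition in \cite{local} also admits a transfer function smaller than $G$, a case that does not arise here or in \cite{BFR}. For an integer $g$, put $\rev_gG(\la):=\la^gG(1/\la)$. A nonconstant $\cL$ is a \emph{linearization of $G$ at $\infty$ of grade $g$} if $\rev_1\cL$ is a linearization of $\rev_gG$ in $\{0\}$.

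The only auxiliary result we need is a local form of the classical B\'ezout identity for coprime polynomial matrices (see \cite[Chapter 6]{Kailath}). We include its proof.

\begin{lem}\label{lem:inv}
If a polynomial matrix $W$ has full row rank in $\Omega$, then $WZ=I$ for some rational matrix $Z$ defined in $\Omega$.
\end{lem}

\begin{proof}
Write the maximal square submatrices of $W$ as $WE_j$, where the constant matrices $E_j$ select columns. Their determinants have no common root in $\Omega$, so their greatest common divisor $d$ has no root in $\Omega$. Choose polynomials $c_j$ with $d=\sum_jc_j\det(WE_j)$, and take $Z:=d^{-1}\sum_jc_jE_j\adj(WE_j)$.
\end{proof}

\section{Block full rank linearizations of rational matrices}\label{sec:main}

In this section $\cL$ is a pencil of the form
\begin{equation}\label{eq:L}
\cL=\left[\begin{array}{c|cc}
A&B&0\\ \hline
-C&M&K_2^T\rule{0pt}{2.6ex}\\
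0&K_1&0
\end{array}\right],
\end{equation}
regarded as a polynomial system matrix with $n\times n$ state matrix $A$. The pencils $K_1$ and $K_2$ have sizes $\wh m\times(m+\wh m)$ and $\wh p\times(p+\wh p)$, and have full row rank over $\F(\la)$. In the language of \cite{local}, the lower right $2\times2$ block of $\cL$ is a \emph{block full rank pencil}. For $i=1,2$, let $N_i$ be any rational basis dual to $K_i$, and set
\begin{equation}\label{eq:TR}
T:=M+CA^{-1}B,\qquad R:=N_2TN_1^T\in\F(\la)^{p\times m}.
\end{equation}
The transfer function of $\cL$ is then
\[
\wh G=\begin{bmatrix}T&K_2^T\\K_1&0\end{bmatrix}.
\]

\subsection{Linearizations at finite points}

\begin{theo}[{\cite[Theorem 3.2]{BFR}}]\label{th:finite}
Let $\cL$ and $R$ be as in \eqref{eq:L} and \eqref{eq:TR}. Suppose that $K_1,K_2,N_1,N_2$ have full row rank in $\Omega$ and that
\begin{equation}\label{eq:min}
\rank\begin{bmatrix}A(\la_0)&B(\la_0)N_1(\la_0)^T\end{bmatrix}
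=\rank\begin{bmatrix}A(\la_0)\\-N_2(\la_0)C(\la_0)\end{bmatrix}=n
\qquad\text{for all }\la_0\in\Omega .
\end{equation}
Then $\cL$, with state matrix $A$, is a linearization of $R$ in $\Omega$.
\end{theo}

\begin{rem}
The statement and the proof include the cases in which $K_1$ or $K_2$ is empty. They also include the case $n=0$, where \eqref{eq:min} is void, $T=M$, and the result is \cite[Theorem 5.3]{local}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th:finite}]
\emph{Step 1: right inverses that cancel the poles.} The pencil
\[
W:=\begin{bmatrix}A&B\\0&K_1\end{bmatrix}
\]
has full row rank in $\Omega$. Indeed, evaluate all matrices at a point of $\Omega$, and suppose that $x^TA=0$ and $x^TB+y^TK_1=0$. Multiplying the second equation by $N_1^T$ gives $x^TBN_1^T=0$. Hence $x=0$ by \eqref{eq:min}, and then $y^TK_1=0$ gives $y=0$.

By Lemma \ref{lem:inv}, $W$ has a right inverse defined in $\Omega$. Its last $\wh m$ columns form a matrix $\left[\begin{smallmatrix}X\\H_1\end{smallmatrix}\right]$ with $AX+BH_1=0$ and $K_1H_1=I$. Therefore
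\[
TH_1=MH_1+CA^{-1}BH_1=MH_1-CX
\]
is defined in $\Omega$. Transposing $\cL$ preserves the form \eqref{eq:L}, exchanges the indices $1$ and $2$ and the two conditions in \eqref{eq:min}, and replaces $T$ by $T^T$. So the same argument applies to $\cL^T$, and we have matrices $H_1,H_2$ defined in $\Omega$ such that
\begin{equation}\label{eq:key}
K_1H_1=I_{\wh m},\qquad K_2H_2=I_{\wh p},\qquad TH_1\text{ and }H_2^TT\text{ are defined in }\Omega .
\end{equation}
Moreover, the first block row of $W$ and its counterpart for $\cL^T$ have full row rank in $\Omega$. This says that $\cL$ is minimal in $\Omega$, which is Definition \ref{def:lin}(a).

\emph{Step 2: elimination.} The square matrices $Q_i:=\begin{bmatrix}N_i^T&H_i\end{bmatrix}$ are invertible in $\Omega$. Indeed, if $N_i^Tu+H_iv=0$ at a point of $\Omega$, multiplying by $K_i$ gives $v=0$, and then $u=0$ because $N_i$ has full row rank. Since $K_iQ_i=\begin{bmatrix}0&I\end{bmatrix}$,
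\begin{equation}\label{eq:elim}
\begin{bmatrix}Q_2^T&0\\0&I_{\wh m}\end{bmatrix}
\wh G
\begin{bmatrix}Q_1&0\\0&I_{\wh p}\end{bmatrix}
=\begin{bmatrix}
R&N_2(TH_1)&0\\
(H_2^TT)N_1^T&H_2^T(TH_1)&I_{\wh p}\\
0&I_{\wh m}&0
\end{bmatrix}.
\end{equation}
By \eqref{eq:key}, every block on the right other than $R$ is defined in $\Omega$. Use the third block row to clear the $(1,2)$ and $(2,2)$ blocks, use the third block column to clear the $(2,1)$ block, and swap the last two block rows. The result is $\diag(R,I_{\wh m+\wh p})$. Each operation is multiplication by a matrix that is defined in $\Omega$ and has determinant $\pm1$, so Definition \ref{def:lin}(b) holds.
\end{proof}

\begin{rem}\label{rem:explicit}
Collecting the operations of Step 2 gives the single identity
\[
\begin{bmatrix}N_2&-N_2TH_1\\0&I_{\wh m}\\H_2^T&-H_2^TTH_1\end{bmatrix}
\begin{bmatrix}T&K_2^T\\K_1&0\end{bmatrix}
\begin{bmatrix}N_1^T&H_1&0\\-H_2^TTN_1^T&0&I_{\wh p}\end{bmatrix}
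=\begin{bmatrix}R&0&0\\0&I_{\wh m}&0\\0&0&I_{\wh p}\end{bmatrix}.
\]
The inverses of the outer factors are the matrices $R_1$ and $R_2$ of Definition \ref{def:lin}. The proof uses neither the algebraic closure of $\F$ nor the bound on the degree of $\cL$.
\end{rem}

\begin{rem}
As for every linearization in $\Omega$, it follows from \cite[Theorem 4.4]{local} that the elementary divisors in $\Omega$ of $A$ and of $\cL$ are, respectively, the pole and the zero elementary divisors in $\Omega$ of $R$. That general property of Definition \ref{def:lin} is not reproved here, and it plays no part in the proof of Theorem \ref{th:finite}.
\end{rem}

\begin{example}
The choice of $H_1$ matters. Let $\Omega=\F$, let $K_2$ be empty, let $N_2=1$ and $N_1=\begin{bmatrix}\la&1\end{bmatrix}$, and take
\[
\cL=\left[\begin{array}{c|cc}\la&1&1\\ \hline -1&0&0\\0&-1&\la\end{array}\right],
\qquad T=\begin{bmatrix}\dfrac1\la&\dfrac1\la\end{bmatrix},
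\qquad R=\frac{\la+1}{\la}.
\]
The obvious right inverse of $K_1=\begin{bmatrix}-1&\la\end{bmatrix}$ is $\begin{bmatrix}-1&0\end{bmatrix}^T$. It puts $-1/\la$ in the $(1,2)$ block of \eqref{eq:elim}, and the row operation that would clear this block has a pole at $0$. The equations of Step 1 are solved instead by $X=-1$ and $H_1=\begin{bmatrix}\la-1&1\end{bmatrix}^T$, which give
\[
\wh G\begin{bmatrix}\la&\la-1\\1&1\end{bmatrix}=\begin{bmatrix}R&1\\0&1\end{bmatrix}.
\]
If $B$ is changed to $\begin{bmatrix}1&0\end{bmatrix}$, then $\cL$ is still minimal in $\F$, but \eqref{eq:min} fails at $0$. So does the conclusion, since now $R=1$ while $\wh G$ has a pole at $0$.
\end{example}

\subsection{Linearizations at infinity}

The result at infinity is obtained from the finite one exactly as in \cite{BFR}.

\begin{theo}[{\cite[Theorem 3.10]{BFR}}]\label{th:inf}
Let $\cL$ and $R$ be as in \eqref{eq:L} and \eqref{eq:TR}, with $\cL$ nonconstant, and let $t_1,t_2$ be integers. Suppose that $\rev_1K_i$ and $\rev_{t_i}N_i$ have full row rank in $\{0\}$ for $i=1,2$, and that
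\[
\rank\begin{bmatrix}\rev_1A(0)&\rev_1B(0)\,\rev_{t_1}N_1(0)^T\end{bmatrix}
=\rank\begin{bmatrix}\rev_1A(0)\\-\rev_{t_2}N_2(0)\,\rev_1C(0)\end{bmatrix}=n .
\]
Then $\cL$, with state matrix $A$, is a linearization of $R$ at $\infty$ of grade $1+t_1+t_2$.
\end{theo}

\begin{proof}
The pencil $\rev_1\cL$ has the form \eqref{eq:L} with each block replaced by its $1$-reversal, $\det\rev_1A\not\equiv0$, and $\rev_{t_i}N_i$ is dual to $\rev_1K_i$. The hypotheses are those of Theorem \ref{th:finite} for these data and $\Omega=\{0\}$. Since $\rev_1M+(\rev_1C)(\rev_1A)^{-1}\rev_1B=\rev_1T$, that theorem shows that $\rev_1\cL$ is a linearization in $\{0\}$ of
\[
(\rev_{t_2}N_2)(\rev_1T)(\rev_{t_1}N_1)^T=\rev_{1+t_1+t_2}R.\qedhere
\]
\end{proof}

In \cite{BFR} the integer $t_i$ is taken to be the common row degree of $N_i$, so the statement given there is included.

\subsection{The case of strong block minimal bases linearizations}

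The pencils of \cite[Theorem 5.11]{strong} have the form \eqref{eq:L} with $B=B_0\wh K_1$ and $C=\wh K_2^TC_0$. Here $B_0$, $C_0$ and $\wh K_i$ are constant, and
\[
\begin{bmatrix}K_i\\ \wh K_i\end{bmatrix}^{-1}=\begin{bmatrix}\wh N_i^T&N_i^T\end{bmatrix}
\]
is a polynomial matrix. Thus $H_i:=\wh N_i^T$ satisfies $K_iH_i=I$ and $\wh K_iH_i=0$. It follows that $BH_1=0$ and $H_2^TC=0$, so \eqref{eq:key} holds by construction, with $X=0$. For general $B$ and $C$, the equation $BH_1=0$ may be incompatible with $K_1H_1=I$. Step 1 shows that the weaker equation $BH_1=-AX$ is enough, and that \eqref{eq:min} always makes it solvable.

\section{Conclusions}\label{sec:con}

We have proved the block full rank linearization theorem of \cite{BFR} by checking the definition of linearization. The rank conditions \eqref{eq:min} make two block triangular pencils right invertible in the target set. Their right inverses supply a change of basis after which only the block $R$ of the transfer function can have poles in that set, and the remaining blocks are removed by elementary operations. The argument treats the whole set at once and yields the transformation matrices explicitly in terms of these right inverses.

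\end{document}
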